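\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}

\title{The Size of MLDR Codes Over $\Z_{p^t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear code over $\Z_{p^t}$ is MLDR if no code of the same length $n$ and rank $K$ has larger minimum Lee distance. We ask how many codewords such a code can have when $t$ is unrestricted. For fixed $p$ and $K$, and large $n$, there are three behaviours. If $p=2$ or $K=1$, every MLDR code has exactly $p^K$ words. If $p$ is odd and $K\ge3$, the largest size is exponential in $n$. If $p$ is odd and $K=2$, the largest size is $O(n)$, and up to a bounded factor it is determined by $n$ modulo $(p^2-1)/2$ and the $p$-adic valuations of finitely many shifts of $n$. The last result rests on a stability theorem for constant Lee weight codes of rank two, with constants independent of $n$ and $t$.
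\end{abstract}

\section{Introduction}

Upper bounds on the minimum Lee distance go back to Wyner and Graham \cite{WG} and to Chiang and Wolf \cite{CW}. For linear codes over $\Z_{p^t}$, recent bounds are often stated in terms of the rank \cite{Ald,BaW,ByW}. Alderson \cite{Ald} studies the largest minimum Lee distance $\Phi(n,K,p^t)$ of a linear code of length $n$ and rank $K$, and calls a code attaining it MLDR (Maximum Lee Distance with respect to Rank).

A code of rank $K$ has between $p^K$ and $p^{tK}$ words, and this notion of optimality does not distinguish between them. An MLDR code with $p^K$ words always exists: multiply an optimal code over $\Z_p$ by $p^{t-1}$. Such a code makes no use of the larger ring. We therefore ask:
\begin{center}
\emph{How large can an MLDR code be? In particular, can it be free?}
\end{center}

We have not found this question in the literature. The closest results concern codes that meet a particular bound exactly. Linear codes of constant Lee weight were characterized by Wood \cite{Wood} and by Byrne and Weger \cite{ByW}, and rank two already plays a special role in that work. For the homogeneous metric, Pyka and Weger \cite{PW} show that codes meeting the Singleton bound lie in the socle in certain cases of low rank. Tang and Suprijanto \cite{TS} construct optimal codes of prescribed type over $\Z_4$. Our question concerns all lengths, although $\Phi$ itself is not known in general.

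Let $M(n,K,p)$ be the largest size of an MLDR code of length $n$ and rank $K$ over any of the rings $\Z_{p^t}$. We prove the following.
\begin{itemize}
\item Long MLDR codes have only $p^K$ words if $p=2$ or $K=1$. For $p=2$ and $K\ge2$, the last exceptional length is exactly $(K-1)(2^{K+1}-1)$.
\item For odd $p$, the function $M(n,2,p)$ oscillates between a constant and $\frac{2p^2}{p^2-1}n+O_p(1)$, according to the $p$-adic position of $n$. Every MLDR code of rank two is within $O_p(1)$ coordinates of a constant weight code.
\item For odd $p$ and all $3\le K\le n$, we have $\ln M(n,K,p)=\Theta_p\bigl(n\ln\frac{2n}{n-K+1}\bigr)$. In this range, every optimal code over $\Z_p$ lifts to a free MLDR code over $\Z_{p^t}$ once $n\ge 6p^4Kt\ln p$.
\end{itemize}
The argument in rank two also gives a new upper bound on the Lee distance, which we compare with earlier bounds in Section \ref{sec:comp}.

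\section{Preliminaries}

Throughout, $p$ is prime, $q=p^t$, and $1\le K\le n$. A subscript on $O$ or $\Theta$ shows what the implied constants may depend on.

\subsection{Linear Codes and Lee Weight}

Let $\T=\R/\Z$, let $\|x\|$ be the distance from $x$ to the nearest integer, and put $\|c\|=\sum_i\|c_i\|$ for $c\in\T^n$. Division by $q$ identifies the linear codes in $\Z_q^n$ with the subgroups of $\T^n$ of exponent dividing $q$. Accordingly, a \emph{code} will be a nonzero finite $p$-subgroup $\C$ of $\T^n$, and we write
\[
\delta(\C)=\min_{0\ne c\in\C}\|c\|=d_L(\C)/q .
\]
The \emph{socle} of $\C$ is $\{c\in\C: pc=0\}$. It has order $p^K$, where $K$ is the \emph{rank}. The code is \emph{free} over $\Z_q$ if $\C\cong\Z_q^K$.

The socle is a code over $\Z_p$ with the same rank as $\C$ and at least the same value of $\delta$. This gives the inequality $\Phi(n,K,p^t)\le p^{t-1}\Phi(n,K,p)$ of \cite{Ald}. Equality holds, since under our identification a code over $\Z_p$ is also a code over $\Z_q$. Thus $\C$ is MLDR exactly when $\delta(\C)$ equals
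\[
\delta(n,K):=\Phi(n,K,p)/p ,
\]
a condition that does not involve $t$.

\subsection{Columns and Bias}

We measure weights with the function
\begin{equation}\label{eq:tau}
\tau(x)=1-4\|x\|=\frac{8}{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\cos 2\pi jx}{j^2}.
\end{equation}
The \emph{bias} of $c\in\T^n$ is $B(c)=\sum_i\tau(c_i)=n-4\|c\|$. Put
\[
\Delta(\C)=\max_{0\neq c\in\C}B(c)=n-4\delta(\C),\qquad \Delta(n,K)=n-4\delta(n,K).
\]
The MLDR codes are those that minimize $\Delta(\C)$.

Let $G$ be a finite abelian $p$-group of rank $K$, with socle $V$ and character group $A=\operatorname{Hom}(G,\T)$. A list of \emph{columns} $a_1,\dots,a_n\in A$ defines a map $G\to\T^n$, and we write $B(g)=\sum_i\tau(a_i(g))$. The map is injective exactly when $B(g)<n$ for all $g\ne0$. Every code arises in this way, with $G=\C$. The order and signs of the columns do not affect $B$, and we ignore them.

A column is \emph{primitive} if it does not vanish on $V$. The primitive columns form the set $U=A\setminus pA$. For odd $p$, let $W_G$ be the list containing one column from each pair $\pm a$ in $U$. Its length is $|G|(1-p^{-K})/2$.

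The next two lemmas are versions of the standard averaging computations; compare \cite{ByW,Wood,WG}.

\begin{lemma}\label{lem:avg}
The mean of $\tau$ on the coset $x+\frac1h\Z/\Z$ is $\tau(hx)/h^2$ if $h$ is odd, and $0$ if $h$ is even.
\end{lemma}
\begin{proof}
Averaging retains exactly the terms of \eqref{eq:tau} with $h\mid j$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $p$ be odd, let $G$ have rank $K$, and put $\varepsilon_K=(p^{K-2}-1)/(p^K-1)$.
\begin{enumerate}
\item If $a\in U$ and $g\in G$, then $\sum_{v\in V}\tau(a(g+v))=p^{K-2}\tau(a(pg))$.
\item If $\C\cong G$ has exactly $z$ non-primitive columns, then $\Delta(\C)\ge z+(n-z)\varepsilon_K$. In particular, $\Delta(n,K)\ge\varepsilon_Kn$.
\item The bias of $W_G$ at an element of order $h>1$ is $|G|(1-p^{2-K})/(2h^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is Lemma \ref{lem:avg} with $h=p$. Taking $g=0$ shows that the mean of $\tau(a(v))$ over $V\setminus\{0\}$ is $\varepsilon_K$ for primitive $a$. The mean is $1$ for other $a$, which gives part 2.

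Let $g$ have order $h>1$. As $a$ runs over $A$, respectively $pA$, the value $a(g)$ is uniform on the subgroup of order $h$, respectively $h/p$. Hence
\[
\sum_{a\in U}\tau(a(g))=\frac{|G|}{h^2}-\frac{|G|}{p^K}\cdot\frac{p^2}{h^2},
\]
and part 3 follows.
\end{proof}

For odd $p$, a \emph{block} is a list containing one column from each pair $\pm a\neq0$ in a subgroup of $A$ of order $p$. It has length $(p-1)/2$, and by Lemma \ref{lem:avg} its bias at any $g$ is $(p-1)/2$ or $-(p-1)/(2p)$.

\subsection{Some Established Results}

We use four published results. The first is bound (A) in the main theorem of \cite{Ald}, for $K=2$.

\begin{theorem}[\cite{Ald}]\label{thm:ald}
For odd $p$, we have $\Phi(n,2,p)\le\frac{p+1}{4}\bigl(n-\lceil n/(p+1)\rceil\bigr)$. Equivalently, if $n\equiv-e\pmod{p+1}$ with $0\le e\le p$, then $\Delta(n,2)\ge e/p$.
\end{theorem}

\begin{theorem}[\cite{BM,Gr,SS}]\label{thm:gries}
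A binary linear code of dimension $K$ and minimum distance at least $d\geq 1$ has length at least $\gamma(d)=\sum_{i=0}^{K-1}\lceil d/2^i\rceil$. This length is attained if $d\ge(K-1)2^{K-1}$.
\end{theorem}

For the construction, write $d=s2^{K-1}-\sum_{u\in I}2^{u-1}$ with $I\subseteq\{1,\dots,K-1\}$. Take $s\ge|I|$ copies of the simplex code, and delete the nonzero columns of one $u$-dimensional subspace for each $u\in I$.

\begin{theorem}[\cite{Hoe}]\label{thm:hoef}
If $X$ is a sum of $n$ independent random variables with values in $[-1,1]$, then $\Pr(X\ge\mathbb{E}X+x)\le e^{-x^2/(2n)}$ for $x\ge0$.
\end{theorem}

\begin{theorem}[\cite{LSV,Sp}]\label{thm:spencer}
There is an absolute constant $c$ with the following property. For every $T\in[-1,1]^{N\times N}$ and $x\in\R^N$, there is a vector $y$ with $y_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ and $\|T(x-y)\|_\infty\le c\sqrt N$.
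\end{theorem}

\begin{corollary}\label{cor:round}
There is an absolute constant $c_0$ with the following property. Given real weights $x_a\ge0$ ($a\in A$) with integer sum $n$, some list of $n$ columns satisfies
\[
B(g)\le\sum_{a}x_a\tau(a(g))+c_0\sqrt{|G|}\qquad\text{for all }g\in G.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:spencer} with $T_{g,a}=\tau(a(g))$, and take $y_a$ copies of each $a$. The row $g=0$ shows that the length is within $c\sqrt{|G|}$ of $n$. Correct the length by adding or deleting columns, each of which changes $B$ by at most $1$.
\end{proof}

\section{New Bounds}

\subsection{Bounds for Every Prime and Rank}

The lower bound in the next lemma adapts the maximal lattice argument of Rogers \cite{Rog}. Here the enlargements must preserve the rank.

\begin{lemma}\label{lem:volume}
With $\delta=\delta(n,K)$,
\[
\Bigl(\frac{n}{4ep\delta}\Bigr)^n\le M(n,K,p)\le\Bigl(\frac n\delta\Bigr)^n .
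\]
\end{lemma}
\begin{proof}
The translates of $[0,\delta/n)^n$ by the words of an MLDR code are disjoint in $\T^n$. This gives the upper bound, so $M$ is finite.

Let $\C$ be an MLDR code of largest size, and put
\[
Q=\{x\in\T^n:px\in\C\},\qquad Q_0=\C+\{x\in\T^n:px=0\}.
\]
Then $Q/\C$ is a $\Z_p$-vector space of dimension $n$, and $Q_0/\C$ is a subspace of dimension $n-K<n$. For $x\in Q\setminus Q_0$, the code $\C+\langle x\rangle$ is larger than $\C$ and has the same socle. It therefore contains a word $y\notin\C$ with $\|y\|<\delta$. We have $x\equiv jy\pmod{\C}$ for some $|j|\le p/2$, so $x$ is within $p\delta/2$ of $\C$. Each element of $Q_0$ is a difference of two elements of $Q\setminus Q_0$. Hence all of $Q$ is within $p\delta$ of $\C$.

Let $\Lambda\subset\R^n$ be the preimage of $\C$, and let $\rho$ be its $\ell_1$ covering radius. The preimage of $Q$ is $\Lambda/p$, so $\rho\le\rho/p+p\delta$, and $\rho\le2p\delta$. Since $\Lambda$ has covolume $1/|\C|$, we get $1/|\C|\le(2\rho)^n/n!$. Now use $n!\ge(n/e)^n$.
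\end{proof}

\begin{corollary}\label{cor:high}
With $y=n/(n-K+1)$,
\[
\ln M(n,K,p)=n\ln(2y)+O_p\bigl(n\ln\ln(16y)\bigr).
\]
\end{corollary}
\begin{proof}
Let $d$ be the largest Hamming distance of a linear $[n,K]_p$ code, and put $u=n/d$. The Singleton bound gives $d/p\le\delta(n,K)\le(n-K+1)/2$, so
\[
2y\le n/\delta(n,K)\le pu .
\]
A Hamming ball of radius $d$ has at least $p^{n-K+1}$ words, since otherwise the greedy construction would give a linear $[n,K]_p$ code of distance greater than $d$. It has at most $(epu)^d$ words. Thus $u\le y\ln(epu)/\ln p$. This gives first $u=O_p(y^2)$ and then $u=O_p(y\ln(16y))$. Apply Lemma \ref{lem:volume}.
\end{proof}

For codes of low rank we use a linear programming bound. The method is that of \cite{MRRW}; see \cite{NS} for its interpretation through eigenvalues.

\begin{lemma}\label{lem:lp}
Let $w$ be an integer with $1\le w\le n/2$, and put $\theta=\sqrt{w(n-w+1)/3}$. If $\Delta(\C)\le D$, where $0\le D<\theta$, then
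\[
|\C|\le\frac{2n}{\theta-D}\,3^w\binom nw .
\]
\end{lemma}
\begin{proof}
For functions on $\T^n$, write $f_1\succeq f_2$ if $f_1-f_2$ has an absolutely convergent Fourier series with nonnegative coefficients. The functions $f\succeq0$ are closed under sums and products. We have $\tau\succeq0$, $\int\tau=0$ and $\int\tau^2=1/3$, so $\tau^2\succeq1/3$.

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $\tau(x_1),\dots,\tau(x_n)$. Expanding the products gives
\[
B\sigma_{w-1}\succeq w\sigma_w,\qquad B\sigma_w\succeq\tfrac13(n-w+1)\sigma_{w-1}.
\]
Hence $\psi=\sigma_w+(\theta/w)\sigma_{w-1}$ satisfies $B\psi\succeq\theta\psi$, and
\[
P:=(B-D)\psi^2\succeq(\theta-D)\psi^2\succeq0 .
\]
The mean of $P$ on $\C$ is the sum of its Fourier coefficients on the annihilator of $\C$, so it is at least $(\theta-D)\int\psi^2$. Since $P\le0$ on $\C\setminus\{0\}$, this mean is at most $n\psi(0)^2/|\C|$.

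The $\sigma_j$ are orthogonal, and $\sigma_j(0)^2/\int\sigma_j^2=3^j\binom nj$. By the Cauchy--Schwarz inequality, $\psi(0)^2/\int\psi^2\le3^w\binom nw+3^{w-1}\binom n{w-1}\le2\cdot3^w\binom nw$.
\end{proof}

\subsection{Codes Over $\Z_{2^t}$, and Codes of Rank One}

\begin{theorem}\label{thm:two}
Let $n_K=(K-1)(2^{K+1}-1)$.
\begin{enumerate}
\item If $n>n_K$, then $M(n,K,2)=2^K$.
\item If $K\ge2$, then $M(n_K,K,2)=2^{K+1}$.
\item If $n\ge54K$, then $M(n,K,2)\le(n/K)^{11K}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:avg}, $\sum_{c\in\C}B(c)\ge0$. This is the Wyner--Graham bound
\begin{equation}\label{eq:plotkin}
\Delta(\C)\ge-n/(|\C|-1).
\end{equation}

1: Suppose $n>n_K$ and $\C$ is MLDR with $|\C|\ge2^{K+1}$. Put $d=\Phi(n,K,2)$, so that $\Delta(\C)=n-2d$. Then \eqref{eq:plotkin} gives $n\ge2d-d/2^K$.

Taking $2(K-1)$ copies of the simplex code shows that $d\ge(K-1)2^K$. There is no binary $[n,K]$ code of distance greater than $d$, so Theorem \ref{thm:gries} gives
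\[
n\le\gamma(d+1)-1=\sum_{i=0}^{K-1}\Bigl\lfloor\frac d{2^i}\Bigr\rfloor+K-1\le2d-\frac{d}{2^{K-1}}+K-1 .
\]
The two bounds on $n$ force $d\le(K-1)2^K$. Hence $d=(K-1)2^K$, and the last display gives $n\le n_K$, a contradiction.

2: Take each nonzero character of $\Z_4\times\Z_2^{K-1}$ exactly $K-1$ times. This is a known constant weight code \cite{TS,Wood}. It has length $n_K$ and bias $-(K-1)$ at every nonzero element, so $2\delta(\C)=d$ with $d=(K-1)2^K$. Since $\gamma(d+1)=n_K+1$, it is MLDR. It meets \eqref{eq:plotkin} with equality, so no larger code is MLDR.

3: Choose $n$ characters of $\Z_2^K$ independently and uniformly. Theorem \ref{thm:hoef} and a union bound give $\Delta(n,K)\le D:=\sqrt{2Kn}$. Apply Lemma \ref{lem:lp} with $w=9K$. Here $\theta^2\ge\frac52Kn$, so $\theta-D\ge\sqrt{Kn}/6$, and
\[
M(n,K,2)\le12\sqrt{n/K}\,\Bigl(\frac{en}{3K}\Bigr)^{9K}\le(n/K)^{11K}.\qedhere
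\]
\end{proof}

\begin{theorem}\label{thm:one}
Let $p$ be odd. If $n\ge p(p-1)/2$, or if $n>\frac32c_0p^{3/2}$, then $M(n,1,p)=p$.
\end{theorem}
\begin{proof}
A code $\C$ of rank one with more than $p$ words has a subcode of order $p^2$. By Lemma \ref{lem:avg}, the sum of $\tau(c_i)$ over this subcode is at least $p^{-2}$ for each $i$. Averaging over its nonzero words gives $\Delta(\C)\ge-n/p^2$. It therefore suffices to show that $\Delta(n,1)<-n/p^2$.

For $G=\Z_p$, repeated blocks and at most $(p-3)/2$ zero columns give
\[
\Delta(n,1)\le-\frac np+\frac{(p-3)(p+1)}{2p}<-\frac np+\frac{(p-1)^2}{2p}.
\]
This suffices when $n\ge p(p-1)/2$. Corollary \ref{cor:round}, with equal weights on the nonzero characters, gives $\Delta(n,1)\le-n/p+c_0\sqrt p$. This suffices when $n>\frac32c_0p^{3/2}$.
\end{proof}

\subsection{Codes of Rank Two, $p$ Odd}

Let $G$ have rank two and order $p^s$. By Lemma \ref{lem:basic}, $W_G$ has bias $0$ at every nonzero element, and its length is
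\[
N_s=p^{s-2}(p^2-1)/2 .
\]
These are constant weight codes of the kind studied in \cite{ByW,Wood}, and we claim no novelty for them. Write $jW_G$ for the $j$-fold repetition of $W_G$.

The Lee weights of a code determine its columns up to order and sign \cite{LW}. We show that in rank two a lower bound on the weights nearly determines the columns.

\begin{theorem}\label{thm:stab}
Let $p$ be odd, let $\C\cong G$ have rank two, and put $\Delta=\Delta(\C)$. Then $\Delta\ge0$. For some $j\ge0$, the code $\C$ is obtained from $jW_G$ by deleting and adjoining at most $1200p^2\Delta^2$ columns in total.
\end{theorem}
\begin{proof}
Let $z$ be the number of non-primitive columns. Since $\varepsilon_2=0$, Lemma \ref{lem:basic} gives $\Delta\ge z\ge0$. Remove these columns. Let $F(g)$ be the bias of the remaining list for $g\ne0$, and set $F(0)=0$. Then $F\le D:=2\Delta$, and
\begin{equation}\label{eq:dist}
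\sum_{v\in V}F(g+v)=F(pg)\qquad(g\in G).
\end{equation}
For $g\notin V$ this is part 1 of Lemma \ref{lem:basic}. For $g\in V$ it is the same identity with $n-z$ subtracted from both sides.

\emph{Step 1: $F$ is small in mean square.} Put $h=D-F\ge0$, and write $\|h\|_H=(\sum_{g\in H}h(g)^2)^{1/2}$. We claim that
\begin{equation}\label{eq:claim}
\|h\|_H\le\tfrac52\,pD\,|H|^{1/2}\qquad\text{for every subgroup }H\supseteq V .
\end{equation}
By \eqref{eq:dist} and the nonnegativity of $h$,
\[
\sum_{v\in V}h(g+v)^2\le\Bigl(\sum_{v\in V}h(g+v)\Bigr)^2=\bigl((p^2-1)D+h(pg)\bigr)^2 .
\]
Multiplication by $p$ is a bijection from $H/V$ to $pH$. Summing over $H/V$ and applying the triangle inequality gives
\[
\|h\|_H\le\frac{p^2-1}{p}\,D\,|H|^{1/2}+\|h\|_{pH}.
\]
If $H=V$, the right side is $pD|V|^{1/2}$. Otherwise $H_1=pH+V$ is a proper subgroup of $H$, because $H/V$ is a nonzero finite $p$-group. Thus $|H_1|\le|H|/3$, and $\|h\|_{pH}\le\|h\|_{H_1}$. Since $1+\frac{5}{2\sqrt3}<\frac52$, induction on $|H|$ proves \eqref{eq:claim}. In particular,
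\[
\|F\|_G\le\bigl(\tfrac52p+1\bigr)D|G|^{1/2}\le3pD|G|^{1/2}.
\]

\emph{Step 2: the multiplicities are nearly constant.} Let $m(a)$ count the remaining columns equal to $\pm a$. Let $\alpha$ be the mean of $m$ on $U$, and put $f=m-\alpha1_U$. Then $f$ is even, and
\[
\sum_{a\in A}f(a)\tau(a(g))=2F(g)\qquad(g\in G).
\]
For $g\ne0$ this follows from part 3 of Lemma \ref{lem:basic}, and for $g=0$ both sides vanish. M\"obius inversion in \eqref{eq:tau} gives $\cos2\pi x=\frac{\pi^2}{8}\sum_{k\text{ odd}}\mu(k)k^{-2}\tau(kx)$. Hence the Fourier transform of $f$ is
\[
\hat f(g)=\sum_af(a)\cos2\pi a(g)=\frac{\pi^2}{4}\sum_{k\text{ odd}}\frac{\mu(k)}{k^2}F(kg).
\]
For squarefree $k$, the map $g\mapsto kg$ is bijective if $p\nmid k$, and has a kernel of order $p^2$ if $p\mid k$. The product of $1+\ell^{-2}$ over all odd primes $\ell$ is $12/\pi^2$. Therefore
\[
\|\hat f\|_G\le\frac{\pi^2}{4}\Bigl(1+\frac1p\Bigr)\frac{12}{\pi^2}\,\|F\|_G\le4\|F\|_G .
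\]
Parseval's identity now gives $\sum_af(a)^2\le144p^2D^2=576p^2\Delta^2$.

\emph{Step 3: rounding.} Let $j$ be an integer nearest to $\alpha$. For $a\in U$, the integrality of $m(a)$ gives $|m(a)-j|\le(m(a)-j)^2\le4f(a)^2$. The number of columns to be changed is therefore
\[
z+\tfrac12\sum_{a\in U}|m(a)-j|\le z^2+1152p^2\Delta^2\le1200p^2\Delta^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:bound}
Let $p$ be odd, and let $G$ have rank two, order $p^s$, and exponent dividing $q$. Let $r$ be the distance from $n$ to the nearest multiple of $N_s$. Every code $\C\cong G$ in $\Z_q^n$ satisfies
\[
d_L(\C)\le\frac q4\Bigl(n-\frac{\sqrt r}{35p}\Bigr).
\]
If $n>c_0p^{s/2}$, then some such code satisfies $d_L(\C)\ge\frac q4\bigl(n-c_0p^{s/2}\bigr)$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:stab} gives $r\le1200p^2\Delta(\C)^2$. For the second statement, apply Corollary \ref{cor:round} with equal weights on $U$.
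\end{proof}

\begin{rem}
When $r\ge N_s/4$, the two correction terms in Corollary \ref{cor:bound} agree up to a factor depending only on $p$. Letting $s$ grow shows that the exponent of $\Delta$ in Theorem \ref{thm:stab} cannot be lowered.
\end{rem}

\begin{rem}
Constant weight codes are not stable in general. The $2^{t-1}$ primitive characters of $\Z_{2^t}$ give a code with $\Delta\le0$, which is within $1$ of the bound \eqref{eq:plotkin}. Apart from zero columns, the constant weight codes on this group are repetitions of the list of all nonzero characters \cite{Wood}. Reaching one of them takes at least $2^{t-1}-1$ changes.
\end{rem}

\begin{example}\label{ex:families}
Let $G=\Z_{p^{s-1}}\times\Z_p$ with $s\ge2$, and let $j\ge2$. The characters of the second factor give a block of primitive columns. Deleting $b\in\{0,1,2\}$ copies of this block from $jW_G$ gives a code with
\[
n=jN_s-b\,\frac{p-1}{2},\qquad\Delta\le b\,\frac{p-1}{2p}.
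\]
Adjoining one column to $jW_G$ gives $n=jN_s+1$ and $\Delta\le1$. Since $p+1$ divides $N_s$, all four codes meet the bound of Theorem \ref{thm:ald}, and so are MLDR.
\end{example}

We can now describe $M(n,2,p)$. Let $v_p$ denote the $p$-adic valuation.

\begin{theorem}\label{thm:ranktwo}
Let $p$ be odd, and put $R=1200p^4$.
\begin{enumerate}
\item An MLDR code $\C\cong G$ of rank two and size $p^s$ is within $R$ columns of some $jW_G$. Its length is therefore within $R$ of a multiple of $N_s$, and
\[
M(n,2,p)\le\frac{2p^2}{p^2-1}(n+R)\qquad\text{for }n>R .
\]
\item If $N_2=(p^2-1)/2$ divides $n$, then $M(n,2,p)=p^{2+v_p(n)}$.
\item There are a finite set of integers $E_p\supseteq\{1,0,-\frac{p-1}{2},-(p-1)\}$ and a constant $c_p$ with the following property. For $n\ge c_p$, put
\[
L(n)=\max\bigl(\{p^2\}\cup\{p^{2+v_p(n-r)}:r\in E_p,\ N_2\mid n-r\}\bigr).
\]
Then $L(n)/c_p\le M(n,2,p)\le c_pL(n)$. Moreover, $M(n,2,p)=L(n)$ whenever $c_p\le L(n)\le n/c_p$.
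\end{enumerate}
\end{theorem}
\begin{proof}
1: We show that $\Delta(n,2)\le p-2$, which is trivial if $n\le p-2$. For $V=\Z_p^2$, the list $W_V$ consists of $p+1$ blocks. Take $\lceil n/N_2\rceil$ copies of $W_V$. Reduce the length to $n$ by deleting at most $p$ blocks and at most $(p-3)/2$ further columns. At nonzero elements the bias is then at most
\[
p\cdot\frac{p-1}{2p}+\frac{p-3}{2}=p-2 .
\]
Theorem \ref{thm:stab} now gives the first assertion. If $n>R$, then $j\ge1$, so $N_s\le n+R$.

2: Here $\Delta(n,2)=0$. By Theorem \ref{thm:stab}, the MLDR codes are exactly the codes $jW_G$ of length $n$. One of size $p^s$ exists exactly when $N_s\mid n$.

3: Appending $W_V$ to an optimal code over $\Z_p$ shows that $\Delta(n+N_2,2)\le\Delta(n,2)$. These numbers are nonnegative multiples of $1/p$. Hence there is $n_0\ge2R$ such that, for $n\ge n_0$, the value $\Delta(n,2)$ depends only on $n$ modulo $N_2$.

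Say that an integer $r\in[-R,R]$ \emph{occurs at level $s$} if some MLDR code of rank two and size $p^s$ has length $n\ge n_0$ with $n\equiv r\pmod{N_s}$. Let $E_p$ consist of the $r$ that occur at infinitely many levels. It contains the four stated values by Example \ref{ex:families}. Choose $s_0$ so that only elements of $E_p$ occur at levels $s\ge s_0$. Part 1 gives
\begin{equation}\label{eq:upper}
M(n,2,p)\le\max\{L(n),p^{s_0}\}\qquad(n\ge n_0).
\end{equation}

For the lower bound, we claim that
\begin{equation}\label{eq:lower}
M(n,2,p)\ge p^s\quad\text{if }n=r+jN_s\ge n_0,\text{ with }r\in E_p,\ s\ge2,\ j\ge R .
\end{equation}
Choose a level $s'\ge s$ at which $r$ occurs and for which $N_{s'}>2R$. Let $\C'$ be a corresponding code, of length $n'$. By part 1, $\C'$ arises from a repetition of $W_{\C'}$ by deleting a list $X$ of primitive columns and adjoining a list $Y$, where $|X|+|Y|\le R$. The integers $|Y|-|X|$ and $r$ lie in $[-R,R]$ and are congruent modulo $N_{s'}$, so they are equal.

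Choose a subgroup $H\le\C'$ of order $p^s$ containing the socle. The columns of $X$ remain primitive on $H$. Since $j\ge R$, we may delete their restrictions from $jW_H$, and adjoin the restrictions of the columns of $Y$. The new list has length $n$. Its bias at $g\in H\setminus\{0\}$ is
\[
\sum_{a\in Y}\tau(a(g))-\sum_{a\in X}\tau(a(g)),
\]
which is also the bias of $g$ in $\C'$. This is at most $\Delta(n',2)=\Delta(n,2)<n$. The list therefore defines an MLDR code of size $p^s$, proving \eqref{eq:lower}.

Now let $n\ge n_0$ and $L(n)=p^u>p^2$. Then $n=r+jN_u$ with $r\in E_p$ and $j\ge1$. Also $j\ge n/L(n)$, since $n-r\ge n/2$ and $N_u<p^u/2$. If $L(n)\le n/R$, then \eqref{eq:lower} gives $M(n,2,p)\ge L(n)$.

In general, let $p^b$ be the least power of $p$ that is at least $R$. If $u-b\ge2$, apply \eqref{eq:lower} with $s=u-b$. Otherwise use $M(n,2,p)\ge p^2$. In both cases $M(n,2,p)\ge L(n)/(pR)$, and this also holds when $L(n)=p^2$. Together with \eqref{eq:upper}, this proves part 3 with $c_p=\max\{n_0,pR,p^{s_0}\}$.
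\end{proof}

\subsection{Codes of Rank at Least Three, $p$ Odd}

For $K\ge3$, the largest bias on the socle is at least a positive multiple of $n$. In a random lift, the expected bias of every other word is at most $p^{-2}$ times this value. The difference leaves room for a union bound of Gilbert--Varshamov type.

\begin{theorem}\label{thm:lift}
Let $p$ be odd, $K\ge3$, and $n\ge6p^4Kt\ln p$. Every MLDR code over $\Z_p$ of length $n$ and rank $K$ is the socle of a free MLDR code over $\Z_{p^t}$.
\end{theorem}
\begin{proof}
Let $G=\Z_q^K$, and regard the columns of the given code as characters of the socle $V$. Extend them to characters $a_1,\dots,a_n$ of $G$, independently and uniformly. Each $a_i$ is then uniform on a coset of $pA$. The resulting map $G\to\T^n$ is injective, since it is injective on $V$. Put $\Delta=\Delta(n,K)$. By Lemma \ref{lem:basic},
\[
\Delta\ge\varepsilon_Kn\ge\varepsilon_3n=\frac{n}{p^2+p+1}.
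\]

Let $g\notin V$ have order $ph$, where $h\ge p$. Then $a_i(g)$ is uniform on a coset of the subgroup of order $h$. Also $hg\in V\setminus\{0\}$, so $a_i(hg)$ does not depend on the random choices. Lemma \ref{lem:avg} gives
\[
\mathbb{E}B(g)=B(hg)/h^2\le\Delta/p^2 .
\]
Since $(1-p^{-2})\Delta\ge\frac{8n}{13p^2}$, Theorem \ref{thm:hoef} gives
\[
\Pr(B(g)>\Delta)\le\exp\Bigl(-\frac{32n}{169p^4}\Bigr)<\exp\Bigl(-\frac{n}{6p^4}\Bigr)\le\frac1{|G|}.
\]
Hence some choice of extensions has $B(g)\le\Delta$ for all $g\ne0$.
\end{proof}

\begin{corollary}\label{cor:three}
Let $p$ be odd and $K\ge3$.
\begin{enumerate}
\item Uniformly for $K\le n$, we have $\ln M(n,K,p)=\Theta_p\bigl(n\ln\frac{2n}{n-K+1}\bigr)$.
\item For $K\le n/2$, the largest $t$ admitting a free MLDR code of length $n$ and rank $K$ over $\Z_{p^t}$ is $\Theta_p(n/K)$.
\item For fixed $p$ and $K$, as $n\to\infty$,
\[
\frac1{6p^4}-o(1)\le\frac{\ln M(n,K,p)}{n}\le\frac{20\ln p}{p^4}+o(1).
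\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:lift}, a free MLDR code exists for $t=\max\{1,\lfloor n/(6p^4K\ln p)\rfloor\}$. This gives the lower bounds in parts 2 and 3. It also gives $\ln M(n,K,p)\ge n/(12p^4)$, which is the lower bound in part 1 when $n/(n-K+1)$ is bounded in terms of $p$. Corollary \ref{cor:high} gives that lower bound in the remaining range, as well as the upper bounds in parts 1 and 2.

For the upper bound in part 3, repeat $W_V$ for $V=\Z_p^K$ and pad with zero columns. This gives $\Delta(n,K)\le\varepsilon_Kn+p^K/2$, which is at most $n/p^2$ for large $n$. Apply Lemma \ref{lem:lp} with $D=n/p^2$ and $w=\lceil4n/p^4\rceil$. Since $n-w+1\ge77n/81$, we have $\theta\ge9D/8$. Hence $M(n,K,p)\le16p^2(3en/w)^w$, and the result follows from $3ep^4/4\le p^5$.
\end{proof}

Theorems \ref{thm:two}, \ref{thm:one} and \ref{thm:ranktwo} and Corollary \ref{cor:three} combine to answer our question for long codes.

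\begin{theorem}\label{thm:main}
Fix a prime $p$ and a rank $K$, and let $n\to\infty$.
\begin{itemize}
\item[(A)] If $p=2$ or $K=1$, then $M(n,K,p)=p^K$ for all large $n$.
\item[(B)] If $p$ is odd and $K=2$, then $M(n,2,p)=\Theta_p(L(n))$, with $L$ as in Theorem \ref{thm:ranktwo}, and
\[
\limsup_{n\to\infty}\frac{M(n,2,p)}{n}=\frac{2p^2}{p^2-1}.
\]
\item[(C)] If $p$ is odd and $K\ge3$, then $M(n,K,p)=e^{\Theta_p(n)}$.
\end{itemize}
\end{theorem}

\section{Some Comparisons}\label{sec:comp}

Table \ref{tab:size} shows the three cases at two nearby lengths. Large values in rank two are rare: by Theorem \ref{thm:ranktwo}, for odd $p$ the lengths with $M(n,2,p)\ge p^s$ have upper density at most $(2R+1)/N_s$.

\begin{table}[ht]
\centering
\caption{Largest sizes of MLDR codes}\label{tab:size}
\medskip
\begin{tabular}{lcccc}
\hline
$n$ & $M(n,3,2)$ & $M(n,1,3)$ & $M(n,2,3)$ & $M(n,3,3)$\\
\hline
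$4\cdot3^9$ & $8$ & $3$ & $3^{11}$ & $\ge3^{147}$\\
$4\cdot3^9+4$ & $8$ & $3$ & $9$ & $\ge3^{147}$\\
\hline
\end{tabular}
\end{table}

Next consider the distance of free codes of rank two over $\Z_q$, with $p$ odd. The Wyner--Graham bound \cite{WG} is $d_L\le qn/4$, and Theorem \ref{thm:ald} lowers it by at most $q/4$. No upper bound on $\Phi(n,2,q)$ can lower it by more than $(p-2)q/4$, since $\Delta(n,2)\le p-2$.

In contrast, suppose $n>c_0q$ is at distance at least $N_{2t}/4$ from every multiple of $N_{2t}$. This covers about half of all lengths. Corollary \ref{cor:bound} then shows that the best free code has
\[
d_L=\frac{qn}{4}-\Theta_p(q^2).
\]
Table \ref{tab:dist} gives some values.

\begin{table}[ht]
\centering
\caption{Lower bounds on $n-4d_L/q$ for free codes of rank two, with $q=3^t$ and $n=2\cdot3^{2t-2}$}\label{tab:dist}
\medskip
\begin{tabular}{cccc}
\hline
$t$ & Wyner--Graham & Thm.~\ref{thm:ald} & Cor.~\ref{cor:bound}\\
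\hline
$6$ & $0$ & $2/3$ & $3.2$\\
$8$ & $0$ & $2/3$ & $29$\\
$10$ & $0$ & $2/3$ & $265$\\
\hline
\end{tabular}
\end{table}

Finally, Alderson \cite{Ald} asks whether infinite families attain his bounds when $p>3$. For his bound (A) with $K=2$, the constant weight codes already do so. Example \ref{ex:families} adds three further families for every odd $p$.

\section{Conclusion and Questions}

Replacing $\Z_p$ by $\Z_{p^t}$ never improves the normalized Lee distance available at a given rank. For long codes of fixed rank, we have determined how many more codewords it allows at that distance: none if $p=2$ or $K=1$, at most linearly many if $p$ is odd and $K=2$, and exponentially many otherwise.

Three points are left open. First, we prove that $E_p$ is finite and exhibit four of its elements, but we do not determine it, even for $p=3$. Second, the bounds in part 3 of Corollary \ref{cor:three} differ by a factor of order $\ln p$, as do the Gilbert--Varshamov and linear programming bounds at the corresponding distance. Third, Theorem \ref{thm:one} does not cover short codes. Does any MLDR code of rank one have more than $p$ words?

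\end{document}
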